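# The dimension of the stationary solution of the Kushner–Stratonovich equation with fully correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stationary filter of an ergodic diffusion in $\mathbb R^d$ whose only noise is the observation noise. The observation function may be nonzero and the correlated noise may be state-dependent. Such a filter can be a fractal measure, and we compute its dimension. Let $\Lambda$ interpolate the partial sums of the Lyapunov exponents of the flow driven by the observations. Let $\mathcal R$ be half the mean square error in the estimate of the observation function. We assume smooth bounded coefficients, an invariant law with finite second moment and a $C^1$ Lipschitz density, Hörmander's condition on the sphere bundle, and that no exponent vanishes. The filter is then exact dimensional, and its dimension is the largest root of $\Lambda(s)=\mathcal R$. The smallest root is the codimension of the law of the state given the future observations. This gives the rate at which the Gaussian regularized entropy of the filter grows as the regularization is removed. Under the same assumptions, the filter has a density if and only if all exponents are positive or the filter equals the invariant law.

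## 1. Introduction

### 1.1. Main result

Wan and Xiong [24] treat the Kushner–Stratonovich (K-S) equation as an equation for measures, in order to cover filters without a density. One of their main tools is the Gaussian regularized entropy $\mathcal E(\mu*\mathcal N_\varepsilon)$, where $\mathcal E(p)=\int p\log p\,dx$ and $\mathcal N_\varepsilon=\mathcal N(0,\varepsilon^2I_d)$. They keep $\varepsilon$ fixed. We ask how this functional behaves *at the filter* as $\varepsilon\to0$. In other words, when does the filter fail to have a density, and what is its dimension when it does?

We answer this question in the stationary regime for the pair
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad t\in\mathbb R, \tag{1.1}$$
where $X_t\in\mathbb R^d$ has the invariant law $m$ and $Y_t\in\mathbb R^q$. This is the model of [24] with a constant control, $\sigma^1=0$ and $\sigma^2=\sigma$. Zero columns of $\sigma$ are allowed, and they represent sensors with independent noise.

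Let $\pi_t$ be the law of $X_t$ given the increments of $Y$ before time $t$. It is a stationary solution of the K-S equation. Let $\widetilde\pi_t$ be the law of $X_t$ given the increments after time $t$. Put
$$\mathcal R=\tfrac12\,\mathbb E\,|h(X_0)-\pi_0(h)|^2. \tag{1.2}$$

Eliminating $W$ from (1.1) shows that $X$ is a trajectory of the flow
$$d\phi_t=(b-\sigma h)(\phi_t)\,dt+\sigma(\phi_t)\,dY_t. \tag{1.3}$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents of $D\phi_t(X_0)$. Define a concave function on $[0,d]$ by
$$\Lambda(s)=\lambda_1+\dots+\lambda_{j-1}+(s-j+1)\lambda_j,\qquad j-1\le s\le j.$$

Our hypotheses are stated in Section 2. Hypothesis 2.1 asks for $C_b^\infty$ coefficients and an ergodic $m$ with finite second moment. Hypothesis 2.2 asks for Hörmander's condition for the lift of (1.3) to the sphere bundle, and for a $C^1$ Lipschitz density $\rho$ of $m$.

**Theorem 1.1 (Dimension formula).** *Suppose that Hypotheses 2.1 and 2.2 hold. Then*
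$$\max\{0,\Lambda(d)\}\le\mathcal R\le\sum_i\lambda_i^+, \tag{1.4}$$
*so the equation $\Lambda(s)=\mathcal R$ has a smallest root $D_-$ and a largest root $D_+$ in $[0,d]$. Suppose also that no $\lambda_i$ is zero, or that $\mathcal R<\sum_i\lambda_i^+$. Then, almost surely, $\pi_0$ and $\widetilde\pi_0$ are exact dimensional, and*
$$\dim\pi_0=D_+,\qquad \dim\widetilde\pi_0=d-D_-,\qquad 
\lim_{\varepsilon\to0}\frac{\mathcal E(\pi_0*\mathcal N_\varepsilon)}{\log(1/\varepsilon)}=d-D_+ .$$

**Theorem 1.2 (Existence of a density).** *Suppose that Hypotheses 2.1 and 2.2 hold.*

(a) *If $\lambda_d>0$, then $\pi_0$ is almost surely absolutely continuous, and $\mathcal R=\Lambda(d)$.*

(b) *If $\lambda_d<0$, then either $\pi_0=m$ almost surely, or $D_+<d$ and $\pi_0$ is almost surely carried by a set of Hausdorff dimension at most $D_+$. The first alternative is possible only if every column $\sigma_k$ of $\sigma$ satisfies*
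$$\operatorname{div}(\rho\sigma_k)=(h_k-m(h_k))\rho. \tag{1.5}$$

Thus, under these hypotheses, one negative exponent makes the filter singular unless the past observations are independent of the present state. Section 6 gives a uniformly elliptic signal in $\mathbb R^3$ whose filter has dimension strictly between $1$ and $2$. It also shows that Theorem 1.1 can fail if either the condition on the exponents or the condition on the sphere bundle is dropped.

### 1.2. Previous results

Much of the regularity theory for filters concerns finite horizons. Bismut and Michel [3] obtain smooth densities when the unobserved noise satisfies a bracket condition. Kurtz and Xiong [16] show that a square-integrable initial density is propagated. In (1.1) there is no unobserved noise. The filter started from $m$ has a density at every finite time, and the singularity appears only in the limit.

For deterministic signals, filters are known to concentrate along unstable directions. Bocquet et al. [4] prove this for the Kalman filter. Oljača, Kuna and Bröcker [21] treat uniformly hyperbolic maps and show that the limiting filter is absolutely continuous in the unstable direction. These results do not give a fractional dimension.

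The closest earlier result is the theorem of Ledrappier and Young [18]. For sufficiently nondegenerate i.i.d. diffeomorphisms of a compact manifold, they prove that the law of the state given the noise satisfies the Kaplan–Yorke formula $\Lambda(s)=0$. This corresponds to $h=0$. In that setting, Baxendale [2] shows that $\Lambda(d)\le0$, with equality only when the flow preserves $m$. Theorems 1.1 and 1.2 are extensions of these two results to $h\ne0$, for diffusions in $\mathbb R^d$. The maps are then dependent, their law depends on the hidden state, and Bayes' formula reweights the measure as it is transported. A root $D_->0$, and case (a) of Theorem 1.2, cannot occur when $h=0$.

For dependent maps on compact manifolds, Liu and Xie [19] and recently Brown and Lee [5] prove exact dimensionality of hyperbolic measures. They express the dimension as a sum of stable and unstable dimensions. Theorem 1.1 evaluates the dimension for filters in terms of the exponents and one mean square error.

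The shape of the answer has a precedent in physics. Extending work of Kantz and Grassberger [14], Hunt, Ott and Yorke [11] conjectured dimension formulas for the unstable and stable manifolds of typical chaotic saddles; see also [23]. Theorem 1.1 gives the same two expressions, with $\mathcal R$ in place of the escape rate. We make no claim about their conjecture for deterministic systems.

**Table 1.** Comparison with the closest results.

| Reference | Is $h\neq0$? | Is there correlated noise? | Description of the limiting conditional law |
|---|---|---|---|
| Ledrappier–Young [18] | No | Yes | Dimension solves $\Lambda(s)=0$ |
| Bocquet et al. [4] | Yes, linear | No | Covariance concentrates on the unstable–neutral subspace |
| Oljača et al. [21] | Yes | No | Absolutely continuous in the unstable direction |
| This paper | Yes | Yes | Dimension solves $\Lambda(s)=\mathcal R$; criterion for a density |

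### 1.3. Comments on the proof

The proof does not use invariant manifolds or the Ledrappier–Young entropy formula. It has three parts.

First, we follow a small cell containing the true state. Bayes' formula raises its mass at rate $\mathcal R$, while cutting its image into new cells lowers the mass at a rate controlled by the exponents. Shrinking cells give the upper bound $D_+$, in the spirit of Ledrappier's covering argument [17]. Growing cells give the lower bound $D_-$, which settles the case $D_-=D_+$.

Second, we evaluate the Riesz potential of order $s$ of the finite-horizon filter at the true state. It satisfies a random affine inequality, which contracts when $\Lambda(s)>\mathcal R$. This gives the lower bound $D_+$. Averaging over a random direction in such an estimate is an idea from the theory of self-affine sets [8, 13]. The Bayes normalizations are not stationary, and we replace them by stationary ones at the cost of a supermartingale.

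Third, we prove both estimates for a class of systems that also contains the time reversal of (1.1). Time reversal of filters was used by Newton [20] to study information flow. Here it exchanges the two roots, and it reduces Theorem 1.2(b) to a rigidity statement for systems with $\mathcal R=0$.

Section 2 fixes the notation and hypotheses. Section 3 introduces observed flows and their time reversal. Section 4 contains the dimension estimates, and Section 5 proves the two theorems. Section 6 gives examples, and Section 7 concludes.

## 2. The stationary problem for the K-S equation

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, $B(x,r)$ for the closed ball, and $I(\cdot\,;\cdot)$ for mutual information. The class $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives.

The local dimensions $\underline{\dim}(\mu,x)$ and $\overline{\dim}(\mu,x)$ are the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$. The measure $\mu$ is *exact dimensional*, with $\dim\mu=D$, if both equal $D$ at $\mu$-almost every $x$.

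The singular values of an invertible matrix $A$ are $\alpha_1(A)\ge\dots\ge\alpha_d(A)$, and
$$\Phi^s(A)=\alpha_1\cdots\alpha_{j-1}\,\alpha_j^{\,s-j+1},\qquad j-1\le s\le j.$$

**Hypothesis 2.1.** The functions $b,\sigma,h$ belong to $C_b^\infty$, and $m\in\mathcal P_2(\mathbb R^d)$ is an ergodic invariant law of $X$.

We realize the two-sided stationary solution of (1.1) on path space, with $Y_0=0$. The shifts
$$\vartheta_t(X,Y)=(X_{t+\cdot},\,Y_{t+\cdot}-Y_t)$$
form an ergodic measure-preserving flow. Hence $\vartheta_T$ is ergodic for all but countably many $T>0$, and we call such $T$ *admissible*. Once $T$ is fixed, we write
$$F^{(k)}=F\circ\vartheta_{kT},\qquad \eta=Y|_{[0,T]}.$$

Let $\mathcal Y_{r,t}$ be generated by the increments of $Y$ on $[r,t]$. Put $\mathcal Y_t=\mathcal Y_{-\infty,t}$, and let $\mathcal F_t$ be generated by $\mathcal Y_t$ and $(X_r)_{r\le t}$. Let $\mathscr L$ be the generator of $X$. The filter $\pi_t=\mathbb P(X_t\in\cdot\mid\mathcal Y_t)$ satisfies the K-S equation [25]
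$$d\pi_t(\varphi)=\pi_t(\mathscr L\varphi)\,dt+\big\langle\pi_t(h\varphi+\sigma^\top\nabla\varphi)-\pi_t(h)\pi_t(\varphi),\ dY_t-\pi_t(h)\,dt\big\rangle. \tag{2.1}$$
An almost sure statement about $(\pi_0,X_0)$ holds, almost surely, for $(\pi_0,x)$ at $\pi_0$-almost every $x$. It therefore suffices to compute local dimensions at $X_0$.

The Stratonovich vector fields of (1.3) are
$$V_0=b-\sigma h-\tfrac12\sum_k(D\sigma_k)\sigma_k,\qquad V_k=\sigma_k\quad(1\le k\le q).$$
The lift of a field $V$ to $\mathbb R^d\times S^{d-1}$ is
$$\widehat V(x,v)=\big(V(x),\ DV(x)v-\langle v,DV(x)v\rangle v\big).$$

**Hypothesis 2.2.**

(i) The fields $\widehat V_1,\dots,\widehat V_q$ and their iterated brackets with $\widehat V_0,\dots,\widehat V_q$ span every tangent space of $\mathbb R^d\times S^{d-1}$.

(ii) The law $m$ has a density $\rho\in C^1(\mathbb R^d)$ with bounded gradient.

We use the following known results. Here $\mathbb Q$ is Wiener measure, and $\phi_t(x,y)$ solves $d\phi=V_0(\phi)\,dt+\sum_kV_k(\phi)\circ dy^k$ with $\phi_0=x$, for arbitrary $C_b^\infty$ fields.

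**(T1) Flows** [15, Chapter 4]. The maps $\phi_t(\cdot,y)$ form a cocycle of smooth diffeomorphisms. The supremum of $\|D\phi_T\|+\|(D\phi_T)^{-1}\|+\|D^2\phi_T\|$ over $B(x,1)$ has all moments, uniformly in $x$ and locally uniformly in $T$. The inverse of $\phi_T(\cdot,y)$ is $\widetilde\phi_T(\cdot,\check y)$, where $\check y_t=y_{T-t}-y_T$ and $\widetilde\phi$ is the flow of $(-V_0,V_1,\dots,V_q)$.

**(T2) Hörmander's theorem** [12]. Under Hypothesis 2.2(i), the pair $(\phi_1(x),D\phi_1(x)v/|D\phi_1(x)v|)$ has a density under $\mathbb Q$. This density is jointly continuous in the initial and terminal points.

**(T3) Support theorem** [22]. The support of the law of $\phi_t(x)$ is the closure of the set reached from $x$ at time $t$ by $\dot z=V_0(z)+\sum_ku_kV_k(z)$ with smooth controls $u$.

**(T4) Falconer's lemma** [8, Lemma 2.2, in polar coordinates]. For noninteger $s\in(0,d)$ and every invertible $A$,
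$$\int_{S^{d-1}}|Av|^{-s}\,dv\le c_{s,d}/\Phi^s(A).$$

**(T5) Densities along a filtration** [7, Section 4.3], [9]. Suppose $P\ll P'$ on each member of an increasing sequence of $\sigma$-fields. Then the relative entropies of the restrictions increase to the relative entropy on the generated $\sigma$-field. If the sequence of densities is $P$-almost surely bounded, then $P\ll P'$ on that $\sigma$-field.

## 3. Observed flows and time reversal

We isolate the properties of (1.1) that survive time reversal.

**Definition 3.1.** An *observed flow* consists of:

- a continuous process $(X,Y)$ whose shifts are measure preserving and ergodic, with $X_0\sim m\in\mathcal P_2(\mathbb R^d)$;
- $C_b^\infty$ fields $V_0,\dots,V_q$, with flow $\phi$;
- measurable functions $Z_T(x,y)\ge0$, $T>0$, which depend on $y$ only through $y|_{[0,T]}$.

Write $\phi_T(x)=\phi_T(x,Y)$, $Z_T(x)=Z_T(x,Y)$ and $J_T=D\phi_T(X_0)$. We require the following.

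(i) For every $T$, the law of $\eta$ given $\mathcal F_0$ is $Z_T(X_0,y)\,\mathbb Q(dy)$, and $X_T=\phi_T(X_0)$.

(ii) For every $T$, $\log Z_T(X_0)$ is integrable. Moreover, there is a random variable $K\ge2$ with $\mathbb E\log K<\infty$ such that $\|J_T^{\pm1}\|\le K$ and, for $|v|\le1/K$,
$$|\phi_T(X_0+v)-X_T-J_Tv|\le K|v|^2,\qquad |\log Z_T(X_0+v)-\log Z_T(X_0)|\le K|v|.$$

(iii) There are constants $\lambda_i$ such that $T^{-1}\log\alpha_i(J_T)\to\lambda_i$ in $L^1$ as $T\to\infty$.

The observed flow is *nondegenerate* if its fields satisfy Hypothesis 2.2(i), $m$ has a continuous density $\rho$ for which $O=\{\rho>0\}$ is connected, and $Z_T(\cdot,y)\in C^1(O)$ for every $T$ and $\mathbb Q$-almost every $y$.

We keep the notation $\pi_t$, $\mathcal Y_t$, $\Lambda$ for any observed flow. Let $\mathcal G\subset\mathcal F_0$, and let $\mu$ be the law of $X_0$ given $\mathcal G$. By (i), the density of $\eta$ given $\mathcal G$ is $\mu(Z_T(\cdot,y))$. Bayes' formula says that, given $\mathcal G$ and $\eta$,
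$$X_0\sim\frac{Z_T\,\mu}{\mu(Z_T)},\qquad X_T\sim(\phi_T)_\#\frac{Z_T\,\mu}{\mu(Z_T)}. \tag{3.1}$$

**Lemma 3.2 (Local estimates).** *Let $\delta=1/(2K^2)$ and $\Delta(v)=\phi_T(X_0+v)-X_T$. If $|v|\le\delta$, then*
$$|J_T^{-1}\Delta(v)|\le2|v|,\qquad \tfrac12|J_Tv|\le|\Delta(v)|\le2|J_Tv|,\qquad \tfrac12\le\frac{Z_T(X_0+v)}{Z_T(X_0)}\le2.$$
*If $|v|\ge\delta$, then $|\Delta(v)|\ge1/(4K^3)$.*

*Proof.* For $|v|\le\delta$ we have $K|v|^2\le|v|/(2K)\le|J_Tv|/2$ and $K|v|\le1/4$. This gives the first three estimates.

In particular, $|\Delta|\ge1/(4K^3)$ on the sphere $|v|=\delta$. Since $\Delta$ is a homeomorphism of $\mathbb R^d$, the set $\{|\Delta|<1/(4K^3)\}$ is connected. It contains $0$ and misses that sphere, so it lies inside the sphere. ∎

Define
$$\ell_T=\frac{Z_T(X_0)}{\pi_0(Z_T)},\qquad \iota(T)=I(X_0;Y|_{[0,T]})=\mathbb E\log\frac{Z_T(X_0)}{m(Z_T)}.$$

**Lemma 3.3 (Information rate).** *For an observed flow, the limit $\mathcal R=\lim_{t\to\infty}\iota(t)/t$ exists in $[0,\infty)$. For every $T$, $\log\ell_T$ is integrable, $\mathbb E\log\ell_T=T\mathcal R$, and $\mathbb E[1/\ell_T]\le1$.*

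*Proof.* Let $\nu_k$ be the law of $X_0$ given $\mathcal Y_{-kT,0}$, and put $a_k=\mathbb E\log\nu_k(Z_T)$. This is the relative entropy of the joint law of the observations on $[-kT,0]$ and $\eta$, with respect to the product of its first marginal and $\mathbb Q$. By (T5) and the monotonicity of relative entropy,
$$0\le a_k\uparrow\mathbb E\log\pi_0(Z_T)\le\mathbb E\log Z_T(X_0)<\infty.$$
Factor the conditional and unconditional densities of $(\eta^{(0)},\dots,\eta^{(n-1)})$ block by block. This gives
$$\iota(nT)=\sum_{k<n}\big(\mathbb E\log Z_T(X_0)-a_k\big).$$
Hence $\iota(nT)/n\to\mathbb E\log\ell_T$. Since $\iota$ is nondecreasing, $\iota(t)/t\to T^{-1}\mathbb E\log\ell_T$. Finally, (i) gives
$$\mathbb E[1/\ell_T\mid\mathcal F_0]\le\int\pi_0(Z_T(\cdot,y))\,\mathbb Q(dy)=1.\qquad∎$$

**Proposition 3.4 (Time reversal).** *Under Hypothesis 2.1, the system (1.1) is an observed flow, and its rate is (1.2). If Hypothesis 2.2 also holds, then both $(X_t,Y_t)$ and $(X_{-t},Y_{-t})$ are nondegenerate observed flows. The filter of the latter at time $0$ is $\widetilde\pi_0$, and*
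$$\widetilde\lambda_i=-\lambda_{d+1-i},\qquad \widetilde\Lambda(s)=\Lambda(d-s)-\Lambda(d),\qquad \widetilde{\mathcal R}=\mathcal R-\Lambda(d). \tag{3.2}$$

*Proof.* **Step 1.** (The forward system). Set
$$Z_T(x,y)=\exp\Big(\int_0^T\langle h(\phi_t(x,y)),dy_t\rangle-\tfrac12\int_0^T|h(\phi_t(x,y))|^2dt\Big).$$
Girsanov's theorem and pathwise uniqueness for (1.3) give (i). Take
$$K=2+\sup_{B(X_0,1)}\big(\|D\phi_T\|+\|(D\phi_T)^{-1}\|+\|D^2\phi_T\|+|\nabla\log Z_T|\big). \tag{3.3}$$
Apply (T1) to the flow $(\phi,\log Z)$ on $\mathbb R^{d+1}$. Since $\int Z_T(x,y)^2\,\mathbb Q(dy)\le e^{T\|h\|_\infty^2}$, the Cauchy–Schwarz inequality gives $\mathbb EK<\infty$, locally uniformly in $T$. As $h$ is bounded, (ii) follows. Kingman's theorem, applied to the exterior powers of $J_T$, gives (iii); see [1, Chapter 3].

The standard formula for the normalizing factor [25] is
$$\log\pi_0(Z_T)=\int_0^T\langle\pi_t(h),dY_t\rangle-\tfrac12\int_0^T|\pi_t(h)|^2dt.$$
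Therefore
$$\log\ell_T=\int_0^T\langle h(X_t)-\pi_t(h),dW_t\rangle+\tfrac12\int_0^T|h(X_t)-\pi_t(h)|^2dt.$$
Taking expectations identifies the rate with (1.2), as in Duncan's theorem [6].

**Step 2.** (The reversed likelihood). Assume Hypothesis 2.2 from now on. The reversed fields $(-V_0,V_1,\dots,V_q)$ satisfy the same bracket condition. The involution $y\mapsto\check y$ preserves $\mathbb Q$ and sends $\eta^{(-1)}$ to $(Y_{-t})_{0\le t\le T}$.

The pair $(X_{-T},\eta^{(-1)})$ has density $\rho(x')Z_T(x',y)$ with respect to $dx'\,\mathbb Q(dy)$. By (T1) and a change of variables, $(X_0,(Y_{-t})_{0\le t\le T})$ has density
$$M_T(x,y)=\rho(x')\,Z_T(x',\check y)\,\det D\widetilde\phi_T(x,y),\qquad x'=\widetilde\phi_T(x,y). \tag{3.4}$$
Put $\widetilde Z_T(x,y)=M_T(x,y)/\rho(x)$ for $x\in O$, and $\widetilde Z_T=1$ elsewhere. This function is $C^1$ on $O$. The past and future are independent given $X_0$, so (i) holds for the reversed system. Since $\widetilde J_T=(J_T^{(-1)})^{-1}$, we also obtain (iii) and the first two identities in (3.2).

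**Step 3.** (Distortion and rate). The function $\rho$ is Lipschitz and integrable, hence bounded. Together with $m\in\mathcal P_2(\mathbb R^d)$, this gives $\mathbb E|\log\rho(X_0)|<\infty$. By (3.4), $\log\widetilde Z_T(X_0)$ is integrable.

Let $f=\phi_T^{(-1)}$ and $K'=K^{(-1)}$, with $K$ as in (3.3). By Lemma 3.2, $f^{-1}$ maps $B(X_0,1/(4K'^3))$ into $B(X_{-T},1)$. On the former ball, the following are bounded by $CK'^4$: the first two derivatives of $f^{-1}$, and the gradients of $\log Z_T^{(-1)}\circ f^{-1}$ and of $\log\det D(f^{-1})$.

If $L$ is the Lipschitz constant of $\rho$, then $|\nabla\log\rho|\le2L/\rho(x)$ on $B(x,\rho(x)/(2L))$. Thus (ii) holds with
$$\widetilde K=CK'^4\big(1+\rho(X_0)^{-1}+\rho(X_{-T})^{-1}\big),$$
for a large constant $C=C(d,L)$.

The functions $m(\widetilde Z_T(\cdot,y))$ and $m(Z_T(\cdot,\check y))$ agree almost everywhere, because both are the density of the reversed observation block. Take logarithms and expectations in (3.4). The terms involving $\rho$ cancel by stationarity, and
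$$\widetilde\iota(T)=\iota(T)-\mathbb E\log\det J_T.$$
Dividing by $T$ and letting $T\to\infty$ completes the proof of (3.2).

**Step 4.** (Connectedness of $O$). For almost every $x$ we have $\rho(x)=\int M_t(x,y)\,\mathbb Q(dy)$. By continuity and Fatou's lemma, $\rho(x)\ge\int M_t(x,y)\,\mathbb Q(dy)$ for every $x$. So $\rho(x)=0$ implies that $\rho(\widetilde\phi_t(x,y))=0$ for $\mathbb Q$-almost every $y$.

By (T3), the closed set $\{\rho=0\}$ is invariant under the reversed control system. Equivalently, $O$ is invariant under the forward control system. Hence the set $\mathcal A(x)$ of points reachable from $x\in O$ is a path-connected subset of $O$.

By (T3) again, the trajectory $(X_t)_{t\ge0}$ almost surely lies in the closure of $\mathcal A(X_0)$. By ergodicity, it is almost surely dense in $\operatorname{supp}m$. Thus $\mathcal A(x)\subset O\subset\overline{\mathcal A(x)}$ for some $x$, and $O$ is connected. ∎

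## 4. Dimension estimates

The first estimate needs no nondegeneracy. In particular, it applies to (1.1) under Hypothesis 2.1 alone.

**Proposition 4.1 (Confinement).** *Every observed flow satisfies $\mathcal R\le\sum_i\lambda_i^+=\max\Lambda$. Write $\{s\in[0,d]:\Lambda(s)\ge\mathcal R\}=[D_-,D_+]$. Then, almost surely,*
$$D_-\le\underline{\dim}(\pi_0,X_0)\le\overline{\dim}(\pi_0,X_0)\le D_+.$$

*Proof.* Fix $\kappa\in\mathbb R$ and an admissible $T$. For each $n$, choose radii
$$r_k=r_0e^{-\kappa Tk}\quad(0\le k\le n),\qquad \max_kr_k=e^{-n}.$$
Let $\xi_k$ be the half-open cube of the grid $r_k\mathbb Z^d$ that contains $X_{kT}$.

**Step 1.** (The mass of an itinerary). Define
$$C_0=\xi_0,\qquad C_{k+1}=\phi_T^{(k)}(C_k)\cap\xi_{k+1},\qquad p_k=\pi_{kT}(C_k),\qquad 
\beta_k=\frac{p_{k+1}}{\pi_{(k+1)T}(\phi_T^{(k)}(C_k))}.$$
Let $N_k$ be the number of cubes of the grid $r_{k+1}\mathbb Z^d$ that meet $\phi_T^{(k)}(\xi_k)$. Let $\mathcal H_k$ be generated by $\mathcal Y_{(k+1)T}$ and $\xi_0,\dots,\xi_k$.

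The maps are invertible. So, given $\mathcal Y_{(k+1)T}$, the itinerary $(\xi_0,\dots,\xi_k)$ is a function of $X_{(k+1)T}$, and its realized level set is $\phi_T^{(k)}(C_k)$. Hence $\beta_k$ is the probability, given $\mathcal H_k$, of the value that $\xi_{k+1}$ actually takes. There are at most $N_k$ possible values, so $\mathbb E[1/\beta_k\mid\mathcal H_k]\le N_k$.

Successive conditioning gives $\mathbb E\prod_{k<n}(N_k\beta_k)^{-1}\le1$. Outside an event of probability at most $e^{-n}$, therefore,
$$\prod_{k<n}N_k\beta_k\ge e^{-n}. \tag{4.1}$$

Suppose also that $\sqrt d\,e^{-n}\le\delta^{(k)}$ for $0\le k<n$. Then $\xi_k\subset B(X_{kT},\delta^{(k)})$, so (3.1) and Lemma 3.2 give
$$p_{k+1}\ge\tfrac12\,\beta_k\,\ell_T^{(k)}p_k.$$
The same lemma places $\phi_T^{(k)}(\xi_k)$ in a translate of the ellipsoid $J_T^{(k)}B(0,2\sqrt d\,r_k)$. Thus
$$N_k\le c_d\prod_i\max\{1,\,e^{\kappa T}\alpha_i(J_T^{(k)})\}.$$
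Combining these bounds with (4.1), we obtain
$$\log\pi_{nT}(\xi_n)\ge\log\pi_0(\xi_0)+\sum_{k=0}^{n-1}\psi^{(k)}, \tag{4.2}$$
where
$$\psi=\log\ell_T-\sum_i\big(\kappa T+\log\alpha_i(J_T)\big)^+-\log(2ec_d).$$

Since $\mathbb E\log K<\infty$, we have $\max_{|k|\le n}\log K^{(k)}=o(n)$ almost surely. By the Borel–Cantelli lemma, (4.2) almost surely holds for all large $n$. This remains true when the $n$-th inequality is composed with $\vartheta_{-nT}$. Lemma 3.3 and Definition 3.1(iii) give
$$\frac{\mathbb E\psi}{T}\longrightarrow\Psi(\kappa):=\mathcal R-\sum_i(\lambda_i+\kappa)^+\qquad(T\to\infty).$$

**Step 2.** (Shrinking cells). Let $\kappa\ge0$, so that $r_0=e^{-n}$. Counting the cubes that meet $B(0,n)$ gives
$$\mathbb P\big(\pi_0(\xi_0)<e^{-(d+1)n}\big)\le\mathbb P(|X_0|>n)+(2ne^n+2)^de^{-(d+1)n}.$$
The right side is summable in $n$. The shifted form of (4.2) and Birkhoff's theorem now yield
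$$\liminf_{n\to\infty}\frac1n\log\pi_0\big(B(X_0,\sqrt d\,e^{-n(1+\kappa T)})\big)\ge\mathbb E\psi-d-1.$$
The left side is nonpositive. Taking $\kappa=0$, dividing by $T$ and letting $T\to\infty$ gives $\Psi(0)\le0$, which is the first assertion.

Local dimensions can be computed along any geometric sequence of radii. For $\kappa>0$ we therefore get
$$\overline{\dim}(\pi_0,X_0)\le\lim_{T\to\infty}\frac{d+1-\mathbb E\psi}{1+\kappa T}=-\frac{\Psi(\kappa)}\kappa. \tag{4.3}$$

**Step 3.** (Growing cells). Let $\kappa<0$, so that $r_0=e^{-n(1+|\kappa|T)}$. By (4.2), $\log\pi_0(\xi_0)\le-\sum_{k<n}\psi^{(k)}$ for large $n$.

The ball $B(X_0,r_0)$ lies in the union of $\xi_0$ and its neighbours. Summing over the possible values of $\xi_0$ gives
$$\mathbb E\big[\pi_0(B(X_0,r_0))/\pi_0(\xi_0)\big]\le3^d. \tag{4.4}$$
This ratio is therefore at most $n^2$ for all large $n$. Birkhoff's theorem yields
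$$\underline{\dim}(\pi_0,X_0)\ge\lim_{T\to\infty}\frac{\mathbb E\psi}{1+|\kappa|T}=-\frac{\Psi(\kappa)}\kappa. \tag{4.5}$$

**Step 4.** (Choosing $\kappa$). If $s\in[j-1,j]$ and $\kappa=-\lambda_j$, then $\sum_i(\lambda_i+\kappa)^+=\Lambda(s)+\kappa s$. If moreover $\Lambda(s)=\mathcal R$ and $\kappa\ne0$, then $-\Psi(\kappa)/\kappa=s$.

If $D_+<d$, choose $j$ with $D_+\in[j-1,j)$. Then $\Lambda(D_+)=\mathcal R$ and $\lambda_j<0$, so (4.3) gives the upper bound. If $D_->0$, choose $j$ with $D_-\in(j-1,j]$. Then $\Lambda(D_-)=\mathcal R$ and $\lambda_j>0$, so (4.5) gives the lower bound. The remaining cases hold because the local dimensions of any probability measure lie in $[0,d]$ almost everywhere. ∎

The next lemma shows that one unit of time suffices to randomize a tangent direction.

**Lemma 4.2 (Transversality).** *Consider a nondegenerate observed flow. Let $s\in(0,d)$ be a noninteger and let $\epsilon>0$. For all large $T$ there is a positive $\mathcal F_T$-measurable random variable $G$, with $\log G$ integrable, such that*
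$$\mathbb E\log G\le T(\epsilon-\Lambda(s)),\qquad \mathbb E\big[\,|J_Tv|^{-s}/G\;\big|\;\mathcal F_0\big]\le1\quad\text{for all }v\in S^{d-1}.$$

*Proof.* Conditional expectations are computed with the kernel in Definition 3.1(i), so the bound below holds for all $v$ at once. Fix $R>0$. Put $H=\{|X_0|\le R,\ |X_1|\le R\}$ and $J'=J_{T-1}\circ\vartheta_1$, so that $J_T=J'J_1$. Define
$$G=C_R\,\frac{Z_1(X_0)\,\|J_1^{-1}\|^s}{\Phi^s(J')}\ \text{ on }H,\qquad G=2\|J_T^{-1}\|^s\ \text{ on }H^c.$$
On $H^c$ we have $|J_Tv|^{-s}/G\le1/2$. On $H$, with $w=J_1v/|J_1v|$,
$$\frac{|J_Tv|^{-s}}G\le\frac{\Phi^s(J')\,|J'w|^{-s}}{C_R\,Z_1(X_0)}.$$

The law of $J'$ given $\mathcal F_1$ is a probability kernel evaluated at $X_1$. The conditional expectation of the last numerator given $\mathcal F_1$ is therefore of the form $g(X_1,w)$. By (T4), $\int g(x,w)\,dw\le c_{s,d}$ for every $x$.

Now condition on $\mathcal F_0$. The factor $1/Z_1(X_0)$ cancels the density of $Y|_{[0,1]}$, so the conditional expectation is at most the corresponding integral under $\mathbb Q$. By (T2), the $\mathbb Q$-density of $(X_1,w)$ is bounded by a constant $P_R$ when both positions lie in $B(0,R)$. Thus $H$ contributes at most $P_R\,|B(0,R)|\,c_{s,d}/C_R$. We choose $C_R$, independently of $T$, to make this at most $1/2$.

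By Definition 3.1(ii) and (iii), $\log G$ is integrable and
$$T^{-1}\mathbb E\log G\longrightarrow-\mathbb P(H)\Lambda(s)-\mathbb P(H^c)\,s\lambda_d.$$
It remains to take $R$ large and then $T$ large. ∎

**Proposition 4.3 (Finite potential).** *Consider a nondegenerate observed flow. If $s\in(0,d)$ is a noninteger and $\Lambda(s)>\mathcal R$, then*
$$\int|x-X_0|^{-s}\,\pi_0(dx)<\infty\quad\text{almost surely}.$$
*In particular, $\underline{\dim}(\pi_0,X_0)\ge s$ almost surely.*

*Proof.* By Lemmas 3.3 and 4.2, we can choose an admissible $T$ for which
$$A:=2^{s+1}\,G\,\frac{Z_T(X_0)}{m(Z_T)}\quad\text{satisfies}\quad\mathbb E\log A=(s+1)\log2+\mathbb E\log G+\iota(T)<0.$$
Put $F=(4K^3)^s$. Let $\mu_n$ be the law of $X_{nT}$ given $\mathcal Y_{0,nT}$, so that $\mu_0=m$, and set
$$U_n=\int|x-X_{nT}|^{-s}\,\mu_n(dx).$$
Since $s<d$, the potential of $m$ is locally Lebesgue integrable. As $m$ is absolutely continuous, $U_0<\infty$ almost surely.

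**Step 1.** (An affine inequality). Use (3.1) to write $U_{n+1}$ as an integral against $\mu_n$. Split this integral at $|x-X_{nT}|=\delta^{(n)}$. Lemma 3.2 gives
$$U_{n+1}\le2^{s+1}\frac{Z_T^{(n)}(X_{nT})}{\mu_n(Z_T^{(n)})}\int|J_T^{(n)}(x-X_{nT})|^{-s}\mu_n(dx)+F^{(n)}.$$
In particular, every $U_n$ is finite. We rewrite the inequality as
$$U_{n+1}\le A^{(n)}e_n\,g_n\,U_n+F^{(n)}, \tag{4.6}$$
where
$$e_n=\frac{1}{G^{(n)}U_n}\int|J_T^{(n)}(x-X_{nT})|^{-s}\mu_n(dx),\qquad g_n=\frac{m(Z_T^{(n)})}{\mu_n(Z_T^{(n)})}.$$

The variable $e_n$ is $\mathcal F_{(n+1)T}$-measurable, and Lemma 4.2 gives $\mathbb E[e_n\mid\mathcal F_{nT}]\le1$. The variable $g_n$ is $\mathcal Y_{0,(n+1)T}$-measurable. Its denominator is the density of $\eta^{(n)}$ given $\mathcal Y_{0,nT}$, and its numerator is a probability density. Hence $\mathbb E[g_n\mid\mathcal Y_{0,nT}]\le1$.

It follows that any product of consecutive $e_k$ has expectation at most $1$, and so does any product of consecutive $g_k$.

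**Step 2.** (Tightness). Fix $n$ and $M\ge1$. By Markov's inequality and a union bound, outside an event of probability at most $4/M$,
$$\prod_{k=n-j}^{n-1}e_k\le M(j+1)^2\quad\text{and}\quad\prod_{k=n-j}^{n-1}g_k\le M(j+1)^2\qquad\text{for all }0\le j\le n.$$
When these bounds hold, iterating (4.6) gives
$$U_n\le M^2\Big((n+1)^4\,U_0\prod_{k=0}^{n-1}A^{(k)}+S^{(n)}\Big),\qquad 
S=\sum_{j\ge0}(j+1)^4F^{(-j-1)}\prod_{k=-j}^{-1}A^{(k)}.$$
We have $\mathbb E\log A<0$ and $\mathbb E\log F<\infty$. By Birkhoff's theorem, the first term in the bracket tends to $0$ and $S$ is finite, almost surely. Since $S^{(n)}$ has the law of $S$, the sequence $(U_n)$ is tight.

**Step 3.** (Passing to the infinite past). Let $\nu_n$ be the law of $X_0$ given $\mathcal Y_{-nT,0}$. Then $U_n':=\int|x-X_0|^{-s}\nu_n(dx)$ has the law of $U_n$. By martingale convergence, $\nu_n\to\pi_0$ weakly, almost surely. Lower semicontinuity of the kernel gives
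$$\int|x-X_0|^{-s}\pi_0(dx)\le\liminf_nU_n'.$$
Since $\mathbb P(\liminf_nU'_n>a)\le\liminf_n\mathbb P(U_n>a)$, tightness makes the right side almost surely finite. The last assertion follows from $\pi_0(B(X_0,r))\le r^s\int|x-X_0|^{-s}\pi_0(dx)$. ∎

The link with the Gaussian regularized entropy is classical [10, 26]. We include a proof for measures with unbounded support.

**Lemma 4.4.** *If $\mu\in\mathcal P_2(\mathbb R^d)$ is exact dimensional, then $\mathcal E(\mu*\mathcal N_\varepsilon)/\log(1/\varepsilon)\to d-\dim\mu$ as $\varepsilon\to0$.*

*Proof.* Let $\zeta\sim\mu$, and let $\zeta'=\zeta+\varepsilon\Gamma$ with $\Gamma$ an independent standard Gaussian vector. Let $\xi$ be the cube of the grid $\varepsilon\mathbb Z^d$ containing $\zeta$. With $\mathsf H$ denoting Shannon entropy,
$$\mathcal E(\mu*\mathcal N_\varepsilon)=-\tfrac d2\log(2\pi e\varepsilon^2)-I(\zeta;\zeta'),\qquad I(\zeta;\zeta')=\mathsf H(\xi)-\mathsf H(\xi\mid\zeta')+I(\zeta;\zeta'\mid\xi).$$
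The last term is at most $\frac d2\log2$, by the Gaussian bound on entropy. The term $\mathsf H(\xi\mid\zeta')$ is bounded uniformly in $\varepsilon$, because the grid indices of $\zeta$ and $\zeta'$ differ by a lattice vector of norm at most $|\Gamma|+\sqrt d$. It remains to show that $\mathsf H(\xi)/\log(1/\varepsilon)\to\dim\mu$.

The inclusion $\xi\subset B(\zeta,\sqrt d\,\varepsilon)$ and the argument for (4.4) show that $\log\mu(\xi)/\log\varepsilon\to\dim\mu$ in probability. For $a,\varepsilon\le1$ and $R=a^{-1/(2d)}$,
$$\mathbb P(\mu(\xi)\le a\varepsilon^d)\le\mathbb P(|\zeta|>R)+(2R+2)^da\le C(a^{1/d}+a^{1/2}).$$
The ratios are therefore uniformly integrable as $\varepsilon\to0$, and their expectations converge. ∎

## 5. The dimension formula and the existence of a density

*Proof of Theorem 1.1.* By (3.2), $\mathcal R-\Lambda(d)=\widetilde{\mathcal R}\ge0$. Together with Proposition 4.1, this proves (1.4). Since $\Lambda(0)\le\mathcal R$ and $\Lambda(d)\le\mathcal R$, the endpoints $D_\pm$ in Proposition 4.1 are the smallest and largest roots of $\Lambda(s)=\mathcal R$.

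Suppose that $\mathcal R<\max\Lambda$. By concavity, $\Lambda>\mathcal R$ on the nonempty interval $(D_-,D_+)$. Apply Proposition 4.3 along a sequence of nonintegers $s\uparrow D_+$ to get $\underline{\dim}(\pi_0,X_0)\ge D_+$. Proposition 4.1 gives the matching upper bound.

Suppose instead that $\mathcal R=\max\Lambda$ and that no exponent is zero. Then $\Lambda$ has a unique maximizer, so $D_-=D_+$, and Proposition 4.1 gives both bounds.

By (3.2), $\widetilde\Lambda(s)-\widetilde{\mathcal R}=\Lambda(d-s)-\mathcal R$. The same argument therefore applies to the reversed system, whose largest root is $d-D_-$. Finally, $\pi_0\in\mathcal P_2(\mathbb R^d)$ almost surely, and Lemma 4.4 gives the limit of the entropy. ∎

Theorem 1.2 follows from two lemmas, which we will apply to the reversed system.

**Lemma 5.1.** *For an observed flow with $\lambda_1<0$, the law of $X_0$ given $\mathcal Y_{0,\infty}$ is almost surely absolutely continuous with respect to $m$.*

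*Proof.* Choose an admissible $T$ with $\mathbb E\log(2\|J_T\|)<0$. Set
$$P_k=\prod_{j=0}^{k-1}2\|J_T^{(j)}\|,\qquad r=\Big(\sum_{k\ge0}2(K^{(k)})^2P_k\Big)^{-1}.$$
Birkhoff's theorem gives $r>0$ almost surely. For $x\in\mathbb R^d$, put $x_0=x$, $x_{k+1}=\phi_T^{(k)}(x_k)$ and $L_n(x)=\prod_{k<n}Z_T^{(k)}(x_k)$.

If $|x-X_0|\le r$, then Lemma 3.2 and induction give $|x_k-X_{kT}|\le rP_k\le\delta^{(k)}$. Since $\sum_kK^{(k)}rP_k\le1$, Definition 3.1(ii) gives $L_n(x)\ge e^{-1}L_n(X_0)$. Hence
$$\sup_n\frac{L_n(X_0)}{m(L_n)}\le\frac{e}{m(B(X_0,r))}<\infty\quad\text{almost surely}.$$
The ratio on the left is the density of the joint law of $X_0$ and $Y|_{[0,nT]}$ with respect to the product of the marginals. By (T5), the joint law of $X_0$ and $Y|_{[0,\infty)}$ is absolutely continuous with respect to the product of its marginals. ∎

**Lemma 5.2 (Rigidity).** *For a nondegenerate observed flow with $\lambda_1>0$ and $\mathcal R=0$, the state $X_0$ is independent of $\mathcal Y_{0,\infty}$.*

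*Proof.* Call a unit vector *tangent at time $t$* if it is a limit of $(x_j-X_t)/|x_j-X_t|$, where $x_j\in\operatorname{supp}\pi_t\setminus\{X_t\}$ and $x_j\to X_t$. Fix $T>0$.

**Step 1.** (The likelihood is flat in tangent directions). The variable $1/\ell_T-1+\log\ell_T$ is nonnegative. By Lemma 3.3, its expectation is at most $0$. Hence $\ell_T=1$ almost surely.

By (3.1), it follows that $Z_T(x)=\pi_0(Z_T)$ for $\pi_0$-almost every $x$ with $Z_T(x)>0$. Near $X_0$, the function $Z_T$ is positive and $C^1$, so it is constant on $\operatorname{supp}\pi_0$ there. Thus, almost surely,
$$\langle\nabla Z_T(X_0),w\rangle=0\quad\text{for every $w$ tangent at time }0. \tag{5.1}$$

**Step 2.** (A random tangent direction). Since $\Lambda(1/2)>0=\mathcal R$, Proposition 4.3 gives $\pi_{-1}(\{X_{-1}\})=0$. Also $X_{-1}\in\operatorname{supp}\pi_{-1}$. The vectors tangent at time $-1$ therefore form a nonempty compact set, which is $\mathcal F_{-1}$-measurable. Let $v$ be its lexicographically smallest element.

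The likelihood $Z_1\circ\vartheta_{-1}$ is positive near $X_{-1}$. By (3.1), the flow from time $-1$ to time $0$ maps the part of $\operatorname{supp}\pi_{-1}$ near $X_{-1}$ into $\operatorname{supp}\pi_0$. Hence, with $J=J_1\circ\vartheta_{-1}$, the vector $w=Jv/|Jv|$ is tangent at time $0$.

By Definition 3.1(i) and (T2), the pair $(X_0,w)$ has a density. Since $w$ is $\mathcal F_0$-measurable, $w$ and $\eta$ are independent given $X_0$. So, given $(X_0,\eta)$, the law of $w$ gives no mass to any hyperplane through the origin. By (5.1), $\nabla Z_T(X_0)=0$ almost surely.

**Step 3.** (Independence). The law of $(X_0,\eta)$ is $\rho(x)Z_T(x,y)\,dx\,\mathbb Q(dy)$. Hence, for $\mathbb Q$-almost every $y$, the continuous function $Z_T(\cdot,y)\nabla Z_T(\cdot,y)$ vanishes on $O$. Since $O$ is connected, $Z_T(\cdot,y)$ is constant on $O$. Thus $X_0$ is independent of $Y|_{[0,T]}$, and $T$ was arbitrary. ∎

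*Proof of Theorem 1.2.* (a) If $\lambda_d>0$, then $\widetilde\lambda_1<0$. The future observations of the reversed system generate $\mathcal Y_0$, so Lemma 5.1 gives $\pi_0\ll m$. The identity $\mathcal R=\Lambda(d)$ follows from (1.4).

(b) Let $\lambda_d<0$, so that $\widetilde\lambda_1>0$. If $D_+=d$, then $\widetilde{\mathcal R}=\mathcal R-\Lambda(d)=0$. Lemma 5.2, applied to the reversed system, shows that $X_0$ is independent of $\mathcal Y_0$. This means that $\pi_0=m$ almost surely.

If $D_+<d$, then Proposition 4.1 shows that $\pi_0$ is carried by $\{x:\overline{\dim}(\pi_0,x)\le D_+\}$. By the usual covering argument, this set has Hausdorff dimension at most $D_+$.

Finally, if $\pi_t\equiv m$, then the martingale term in (2.1) vanishes. Thus $m(h_k\varphi+\langle\sigma_k,\nabla\varphi\rangle)=m(h_k)m(\varphi)$ for all test functions $\varphi$, which is (1.5). ∎

## 6. Application to partially observed diffusions

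In terms of $W$, the derivative of the flow satisfies
$$dJ_t=(Db-\sigma Dh)(X_t)J_t\,dt+\sum_kD\sigma_k(X_t)J_t\,dW_t^k. \tag{6.1}$$

**Example 6.1 (A fractal filter).** Let $d=3$, $q=19$ and $b_i(x)=-\frac1{10}\tanh x_i$. Let the first eighteen columns of $\sigma$ be $\mathbf e_i\cos x_j$ and $\mathbf e_i\sin x_j$ for $1\le i,j\le3$, and let the last column be zero. Take $h=(0,\dots,0,g)$, where $g\in C_b^\infty$ is nonconstant and $|g|\le1/2$. The observer thus sees the random forcing and one noisy measurement of the state.

Here $\sigma\sigma^\top=3I_3$ and $\rho(x)\propto\prod_i(\cosh x_i)^{-1/15}$. For each $(i,j)$, suitable linear combinations of the two lifted fields are
$$(\mathbf e_i,0)\qquad\text{and}\qquad\big(0,\ v_j(\mathbf e_i-v_iv)\big).$$
These vectors span the tangent space, so both hypotheses hold.

By Lévy's characterization, (6.1) becomes $dJ=Db(X)J\,dt+dB\,J$, where the entries of $B$ are independent Brownian motions. Fix independent vectors $u_1,\dots,u_k$, and let $\Pi_t$ be the orthogonal projection onto the span of their images under $J_t$. Itô's formula gives
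$$d\log|J_tu_1\wedge\dots\wedge J_tu_k|=\Big(\frac{k(2-k)}2+\operatorname{tr}\big(\Pi_tDb(X_t)\big)\Big)dt+\operatorname{tr}(\Pi_t\,dB_t).$$
Since $-\frac1{10}I_3\le Db\le0$, we obtain $\lambda_1\in[\frac25,\frac12]$ and $\lambda_1+\lambda_2\in[-\frac15,0]$.

Next, $\mathcal R\le\frac12\operatorname{Var}_m(g)\le\frac18<\lambda_1$. If $\mathcal R$ were zero, Lemma 5.2 would make $h(X_0)=\lim_{t\downarrow0}t^{-1}\mathbb E[Y_t\mid X_0]$ constant. Hence $\mathcal R>0$, and Theorem 1.1 gives
$$\dim\pi_0=1+\frac{\lambda_1-\mathcal R}{|\lambda_2|}\in(1,2),\qquad \dim\widetilde\pi_0=3-\frac{\mathcal R}{\lambda_1}\in(2,3).$$
The exponents do not depend on $g$. The sensor therefore lowers the dimension below the Kaplan–Yorke value by exactly $\mathcal R/|\lambda_2|$.

**Example 6.2 (The scalar case and a zero exponent).** When $d=1$, the two bounds in (1.4) coincide. Under Hypotheses 2.1 and 2.2, equation (6.1) then gives the optimal error explicitly:
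$$\mathbb E|h(X_0)-\pi_0(h)|^2=2\Big(\int\big(b'-\sigma h'-\tfrac12|\sigma'|^2\big)\,dm\Big)^+.$$

Take $q=1$, $\sigma=1$, $b=-\tanh x$ and $h=-c\tanh x$. Then $\rho=\frac12\operatorname{sech}^2x$ and $\lambda_1=\frac23(c-1)$, so the error is $\frac43(c-1)^+$. The filter has dimension $0$ for $c<1$ and has a density for $c>1$.

At $c=1$ we have $\lambda_1=\mathcal R=0$, so $D_+=1$. However, $X_t=X_0+Y_t$, and the ergodic theorem gives
$$X_0=-\lim_{T\to\infty}\frac1T\int_{-T}^0Y_t\,dt.$$
Thus $\pi_0$ is a point mass. The condition on the exponents in Theorem 1.1 cannot be dropped.

**Example 6.3 (Ellipticity of the signal is not enough).** Run Example 6.1 and the last model independently, with $c=7/10$. The filter is the product of the two filters. Its dimension and its rate $\mathcal R$ are those of Example 6.1. But the additional exponent $-1/5$ lies in $(\lambda_2,0)$, so it strictly increases the largest root of $\Lambda(s)=\mathcal R$. Hence Hypothesis 2.2(i) cannot be replaced by uniform ellipticity of $\sigma\sigma^\top$.

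## 7. Conclusion

For a stationary diffusion driven only by the observation noise, and under the assumptions of Theorem 1.1, the equation $\Lambda(s)=\mathcal R$ determines the dimension of the state given either the past or the future observations. In particular,
$$\mathcal E(\pi_0*\mathcal N_\varepsilon)=(d-D_++o(1))\log(1/\varepsilon).$$
Example 6.1 shows that singular filters arise even for smooth, uniformly elliptic signals. This supports the measure-valued formulation in [24].

We have not treated feedback controls, merely Lipschitz coefficients, or additional unobserved noise. When an exponent vanishes and $\mathcal R=\sum_i\lambda_i^+$, we obtain only the bounds of Proposition 4.1. The existence of a density when $\lambda_d=0$ is also left open.
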